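# The Worst-Case Error of ℓ₁-Minimization under Mutual Incoherence

Claude

*Autonomous unpublished manuscript*

We study the largest error that ℓ₁-minimization under the ℓ₂ constraint can make on a $k$-sparse signal when the coherence is at most $\mu$, the noise level is $\varepsilon$, and the constraint radius is $\eta\ge\varepsilon$. For $k\le0.4068(1/\mu+1)$ this error is exactly $(\varepsilon+\eta)/\sqrt{1-(k-1)\mu}$. On the whole range $\Delta=1-(2k-1)\mu>0$ we determine it up to a factor $1-2/k$. As $\Delta\to0$, the usual radius $\eta=\varepsilon$ gives an error of order $\varepsilon/\Delta$, whose leading constant we find for every $k\ge2$. A larger radius reduces the error to at most $2\varepsilon/\sqrt\Delta$, and no method can guarantee less than $\varepsilon/\sqrt\Delta$. The upper bounds extend to approximately sparse signals.

## 1. Introduction

A basic task in compressed sensing is to estimate a sparse vector $w\in\mathbb R^n$ from
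$$y=Aw+z,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. The columns $A_j$ have unit ℓ₂-norm throughout. If $\|z\|_2\le\varepsilon$, one chooses a radius $\eta\ge\varepsilon$ and solves
$$(P_1)\qquad \widehat w\in\arg\min_x\{\|x\|_1:\|Ax-y\|_2\le\eta\}.\tag{2}$$
If instead $\|A^Tz\|_\infty\le\varepsilon$, one may use the Dantzig selector [1],
$$(P_2)\qquad \widehat w\in\arg\min_x\{\|x\|_1:\|A^T(Ax-y)\|_\infty\le\varepsilon\}.\tag{3}$$

We say that $A$ has coherence at most $\mu$ if $|\langle A_i,A_j\rangle|\le\mu$ for $i\ne j$. By the work of Donoho and Huo [2] and its extensions [3–5], every $k$-sparse signal is recovered from noiseless data when
$$k<\frac12\Big(\frac1\mu+1\Big),\qquad\text{that is,}\qquad\Delta:=1-(2k-1)\mu>0.\tag{4}$$

For noisy data, Donoho, Elad, and Temlyakov [6] bounded the error of the combinatorial ℓ₀ method by $(\varepsilon+\eta)/\sqrt\Delta$. For $(P_1)$ they obtained $(\varepsilon+\eta)/\sqrt{1-(4k-1)\mu}$, which covers half of the range (4). The range was enlarged in [7, 8]. Cai, Wang, and Xu [9] then reached (4), showed that this condition cannot be weakened, and proved
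$$\|\widehat w-w\|_2\le\frac{\sqrt{3(1+\mu)}}{\Delta}(\varepsilon+\eta).\tag{5}$$
For $\eta=\varepsilon$, the main theorem of Wang and Su [10, Theorem 2] lowers this to
$$\|\widehat w-w\|_2\le\frac{\sqrt{2(1+(k-1)\mu)}}{\Delta}(\varepsilon+\eta).\tag{6}$$
The same noise term appears in [11, Theorem 2.4]. Studer and Baraniuk [12] obtained
$$\|\widehat w-w\|_2\le\frac{\Delta+2\sqrt{k\mu(1+(k-1)\mu)}}{\Delta\sqrt{1+\mu}}(\varepsilon+\eta),\tag{7}$$
and the penalized form of $(P_1)$ was treated under (4) in [13].

The bounds (5)–(7) grow like $1/\Delta$ and are smallest at $\eta=\varepsilon$. In this paper we replace them by a bound that is exact on more than four fifths of the range (4) and sharp up to a factor $1-2/k$ on the rest. It shows that growth like $1/\Delta$ does occur at $\eta=\varepsilon$, and that a larger radius gives $(P_1)$ the order $1/\sqrt\Delta$ of the ℓ₀ method.

The proofs of (5)–(7) use only that $\widehat w$ is feasible and that $\|\widehat w\|_1\le\|w\|_1$. We also use the optimality conditions of $(P_1)$. These conditions, and radii above the noise level, have served before to identify the support of $w$; see [6, 8, 14, 15]. Here they reduce the worst-case error to an extremal problem in the plane.

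Section 2 sets up that problem and proves an elementary inequality. Sections 3 and 4 state the results for sparse and approximately sparse signals, and Section 5 contains their proofs.

## 2. Preliminaries

For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix. Condition (4) is always assumed, and we put
$$\alpha=1-(k-1)\mu,\quad a=\frac\alpha k,\quad\tau=\frac{k\mu}{\alpha},\quad\Lambda=\frac{1+\tau}{1-\tau},\quad L=\varepsilon+\eta.\tag{8}$$
The number $\tau\in[0,1)$ is the coherence estimate in Tropp's exact recovery condition [16]. We often use the identities
$$a\tau=\mu,\qquad\alpha(1+\tau)=1+\mu,\qquad\alpha(1-\tau)=\Delta.\tag{9}$$
Since $1/2<\alpha\le1$, the limits $\Delta\to0$ and $\tau\to1$ are the same.

For $G,Y\ge0$ let
$$F(G,Y)=\Big(\frac{G^2+\tau Y^2}{1+\tau}\Big)^{1/2}.$$
This function is nondecreasing in each variable, $F(G,G)=G$, and
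$$|F(G,Y)-F(G,Y')|\le\rho|Y-Y'|,\qquad\rho=\sqrt{\frac{\tau}{1+\tau}}<\frac1{\sqrt2}.\tag{10}$$

Let $0\le\varepsilon\le\eta$. A triple $(X,N,\psi)$ is *admissible* if $N\ge0$, $0\le\psi<\pi/2$, and
$$(X-\eta\cos\psi)^2+(N+\eta\sin\psi)^2\le\varepsilon^2.\tag{11}$$
Such a triple has $X\ge0$ and $X^2+N^2\le L^2$. Define
$$\Phi=\sup_{(X,N,\psi)\text{ admissible}}F\Big(\sqrt{X^2+N^2},\;X+\Lambda N\tan\psi\Big).\tag{12}$$
This number depends only on $\tau,\varepsilon,\eta$. The triple $(L,0,0)$ shows that $\Phi\ge L$.

The next inequality brings a configuration in any dimension back to (12).

**Proposition 1.** *Let $e,f$ be unit vectors with $\langle f,e\rangle>0$, and let $\|g-\eta e\|_2\le\varepsilon$. If*
$$D=\langle g,f\rangle-\frac{\langle g,e\rangle}{\langle f,e\rangle}>0,$$
*then $F(\|g\|_2,\langle g,f\rangle+\Lambda D)\le\Phi$.*

*Proof.* Put $X=\langle g,f\rangle$, $N=\|g-Xf\|_2$, and $\theta=\arccos\langle f,e\rangle$. We have $\langle g,e\rangle\ge\eta-\varepsilon\ge0$. The Cauchy–Schwarz inequality in $f^\perp$ and the assumption $D>0$ give
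$$X\cos\theta-N\sin\theta\le\langle g,e\rangle<X.$$
Hence some $\psi\in(0,\theta]$ satisfies $X\cos\psi-N\sin\psi=\langle g,e\rangle$. For this $\psi$ the left side of (11) equals $\|g-\eta e\|_2^2$, so $(X,N,\psi)$ is admissible. Finally, $N\tan\psi=X-\langle g,e\rangle/\cos\psi\ge D$. □

## 3. Recovery of k-Sparse Signals

In this section $0<\varepsilon\le\eta$, and
$$\kappa=\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}=0.30028\ldots.$$

**Theorem 2.** *In the model (1), let $A$ have coherence at most $\mu$, let $w$ be $k$-sparse, and let $\|z\|_2\le\varepsilon$. Under (4), every solution of $(P_1)$ satisfies*
$$\|\widehat w-w\|_2\le\frac{\Phi}{\sqrt{1-(k-1)\mu}}.\tag{13}$$
*The right side can be evaluated as follows.*

*(i) If $\tau\le0.686$, and in particular if $k\le0.4068(1/\mu+1)$, then $\Phi=\varepsilon+\eta$.*

*(ii) On the whole range (4),*
$$\frac{\Phi}{\sqrt\alpha}\le\frac{\varepsilon+\eta}{\sqrt\alpha}+\frac{\kappa\sqrt{\tau(1+\mu)}}{\Delta}\cdot\frac{\varepsilon^2}{\eta}.\tag{14}$$

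*(iii) Put $b=(1+\tau)/2$ and $R(t)=(1+bt)^2+b^2t$. Then $\Phi\le(\varepsilon+\eta)K(\tau)$, with equality when $\eta=\varepsilon$, where*
$$K(\tau)^2=\max_{t\ge0}\frac{R(t)+\tau(1+\Lambda t)^2}{(1+\tau)(1+t)R(t)^2}.\tag{15}$$
*Moreover, $K(\tau)>1$ for $\tau>(\sqrt{33}-3)/4=0.68614\ldots$.*

To state the converse, let $E=E(k,\mu,\varepsilon,\eta)$ be the supremum of $\|\widehat w-w\|_2$ over all dimensions and all $A,w,z,\widehat w$ allowed in Theorem 2. For $\mu>0$, requiring $m\ll n$ does not change $E$. Indeed, one can append to $A$, block-diagonally, a wide matrix of coherence at most $\mu$ with zero data.

**Theorem 3.** *Under (4),*
$$\frac{\max\{\varepsilon+\eta,\ (1-2/k)\Phi\}}{\sqrt\alpha}\le E\le\frac{\Phi}{\sqrt\alpha}.\tag{16}$$
*In particular,*
$$E=\frac{\varepsilon+\eta}{\sqrt{1-(k-1)\mu}}\qquad\text{whenever }k\le0.4068\Big(\frac1\mu+1\Big).\tag{17}$$
*For $\eta=\varepsilon$ and every fixed $k\ge2$,*
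$$\lim_{\mu\uparrow1/(2k-1)}\frac{\Delta E}{\varepsilon}=\kappa\sqrt{\frac{2k}{2k-1}}.\tag{18}$$

By (18), the factor $1/\Delta$ cannot be removed when $\eta=\varepsilon$. In (14), however, this factor multiplies a term that decreases with $\eta$. Balancing the two terms improves the order of the error.

**Theorem 4.** *Assume (4).*

*(i) If $\eta=\varepsilon\sqrt{\alpha/\Delta}$, then*
$$E\le\frac{2\varepsilon}{\sqrt{1-(2k-1)\mu}}.\tag{19}$$

*(ii) Let $c_*=\sqrt{(1+\sqrt2)/2}=1.0986\ldots$. As $\Delta\to0$, uniformly in $k$, the radius $\eta=8^{-1/4}\varepsilon\sqrt{\alpha/\Delta}$ gives $E\le(c_*+o(1))\varepsilon/\sqrt\Delta$, while*
$$\inf_{\eta\ge\varepsilon}E\ge\Big(1-\frac2k\Big)(c_*-o(1))\frac{\varepsilon}{\sqrt\Delta}.$$

*(iii) There is a matrix of coherence at most $\mu$ for which every estimator has error at least $\varepsilon/\sqrt\Delta$ for some $k$-sparse $w$ and some $\|z\|_2\le\varepsilon$.*

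Part (iii) is the standard two-point bound. Together with (ii), it shows that near the threshold the guarantee for a suitably tuned $(P_1)$ is within 10% of the best possible for any method.

For the Dantzig selector, the bound $2\sqrt{2k}\,\varepsilon/\Delta$ was proved in [9, Theorem 2.2] and again in [10, Theorem 3]. It cannot be improved.

**Theorem 5.** *For every $k$ and $\mu>0$ satisfying (4), there are a matrix of coherence at most $\mu$, a $k$-sparse $w$, a vector $z$ with $\|A^Tz\|_\infty\le\varepsilon$, and a solution of $(P_2)$ with $\|\widehat w-w\|_2=2\sqrt{2k}\,\varepsilon/\Delta$.*

*Remark 6.* For $\tau\le0.686$, no valid bound in terms of $k,\mu,\varepsilon,\eta$ is smaller than (13). For example, at $\mu=0.01$ and $k=40$ the coefficient of $\varepsilon+\eta$ is $7.94$ in (6), $8.06$ in (7), and $1.28$ in (17). For $\tau>0.686$, the inequality $\varepsilon^2/\eta\le L/2$ shows that (14) is below $0.53L/\Delta$, whereas each of (5)–(7) exceeds $1.27L/\Delta$.

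By Theorem 2(iii) and (16), statement (17) becomes false for large $k$ if $0.4068$ is replaced by $0.407$. For $\tau>0.686$ we do not claim that (13) is attained for each finite $k$.

## 4. Recovery of Approximately k-Sparse Signals

Let $w_{-\max(k)}$ be the vector obtained from $w$ by setting to zero $k$ entries of largest magnitude. Passing to arbitrary signals leaves the noise term unchanged.

**Theorem 7.** *In the model (1), let $A$ have coherence at most $\mu$, let $w$ be arbitrary, and let $\|z\|_2\le\varepsilon\le\eta$. Under (4), every solution of $(P_1)$ satisfies*
$$\|\widehat w-w\|_2\le\frac{\Phi}{\sqrt\alpha}+\frac{2\sqrt{\mu(1+\mu)}}{\Delta}\|w_{-\max(k)}\|_1.\tag{20}$$
*If $1/\mu$ is an odd integer, the second coefficient cannot be decreased, even when $\varepsilon=\eta=0$.*

*Remark 8.* A tail term of this form comes from the argument of [9, 12]. The new point in (20) is that it can be combined with the noise term (13), and hence with (19).

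The smaller tail coefficient $2\mu\sqrt{2k}/\Delta$ stated in [10, Theorems 5–7] is not valid. Let the columns of $A$ be the five vertices of a regular simplex centered at the origin, so that $\mu=1/4$ and $\ker A=\mathbb R\mathbf 1$. Take $k=1$, $w=(1,1,1,0,0)$, and $\varepsilon=\eta=0$. The unique solution is $w-\mathbf 1$. Its error is $\sqrt5$, while that coefficient would give $4\sqrt2/3$.

## 5. The Proofs of the Theorems

We rely on three standard facts.

(A) Expanding the Gram matrix, as in [6, 9], gives
$$\|Ax\|_2^2\ge(1+\mu)\|x\|_2^2-\mu\|x\|_1^2.$$
In particular, $\|Ax\|_2\ge\sqrt a\,\|x\|_1$ for $k$-sparse $x$. If $x$ and $x'$ have disjoint supports, then $|\langle Ax,Ax'\rangle|\le\mu\|x\|_1\|x'\|_1$.

(B) Let $\delta=\widehat w-w$. From $\|w+\delta\|_1\le\|w\|_1$ and the triangle inequality one gets, for every $S$, the cone inequality [17]
$$\|\delta_{S^c}\|_1\le\|\delta_S\|_1+2\|w_{S^c}\|_1.$$

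(C) Let $\eta>0$ and let $\widehat w\ne0$ solve $(P_1)$. Put $e=(y-A\widehat w)/\eta$ and $\lambda=\|A^Te\|_\infty$. Then
$$\|e\|_2=1,\qquad\widehat w_j\langle A_j,e\rangle=\lambda|\widehat w_j|\quad\text{for all }j.$$
Indeed, if $\|e\|_2<1$ we could shrink $\widehat w$. If the second assertion failed, then $\langle\widehat w,A^Te\rangle<\lambda\|\widehat w\|_1$. Some 1-sparse $x$ would then satisfy $\|x\|_1<\|\widehat w\|_1$ and $\langle A(x-\widehat w),e\rangle>0$. A short step from $\widehat w$ toward $x$ would stay feasible and decrease the ℓ₁-norm.

*Proof of Theorem 2.* We first prove (20) for arbitrary $w$ and $0\le\varepsilon\le\eta$; this contains (13). Let $S$ index $k$ entries of $w$ of largest magnitude, and let $\sigma=\|w_{S^c}\|_1$. Put
$$u=-A\delta_S,\quad v=A\delta_{S^c},\quad g=u-v,$$
$$P=\|u\|_2,\quad Q=\sqrt a\,\|\delta_{S^c}\|_1,\quad s=2\sqrt a\,\sigma.$$
Since $g=(y-A\widehat w)-z$, we have $\|g\|_2\le L$. Facts (A) and (B) give
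$$\sqrt a\,\|\delta_S\|_1\le P,\qquad\langle g,u\rangle\ge P(P-\tau Q),\qquad Q\le P+s.\tag{21}$$
Applied to $\delta$, fact (A) also gives $(1+\mu)\|\delta\|_2^2\le\|g\|_2^2+\tau(P+Q)^2$. In other words, $\sqrt\alpha\,\|\delta\|_2\le F(\|g\|_2,P+Q)$. By (9), $\rho\Lambda s/\sqrt\alpha$ is the tail term in (20). It therefore suffices to prove
$$F(\|g\|_2,P+Q)\le\Phi+\rho\Lambda s.\tag{22}$$

Suppose first that $(1-\tau)Q\le s$. By (21), $P\le\|g\|_2+\tau Q$, so $P+Q\le\|g\|_2+\Lambda s$. Then (22) follows from (10) and $\|g\|_2\le\Phi$.

Now suppose that $(1-\tau)Q>s$. Then $P\ge Q-s>0$, and $f=u/P$ satisfies
$$\langle g,f\rangle\ge P-\tau Q\ge(1-\tau)Q-s>0.\tag{23}$$
Thus $g\ne0$, and so $\eta>0$. Also $\widehat w\ne0$, since otherwise $Q=s/2$. With $e$ and $\lambda$ from (C),
$$\langle v,e\rangle\ge\lambda(\|\widehat w_{S^c}\|_1-\sigma)\ge\frac{\lambda}{\sqrt a}(Q-s),\qquad\langle f,e\rangle\le\frac{\lambda\|\delta_S\|_1}{P}\le\frac\lambda{\sqrt a}.$$
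Hence $\langle v,e\rangle\ge(Q-s)\langle f,e\rangle$, that is,
$$\langle g,e\rangle\le(P-Q+s)\langle f,e\rangle.\tag{24}$$
The left side is positive, because $g\ne0$ and $\|g-\eta e\|_2=\|z\|_2\le\varepsilon\le\eta$. Since $P-Q+s\ge0$, it follows that $\langle f,e\rangle>0$. By (23) and (24), the number $D$ of Proposition 1 satisfies
$$D\ge(P-\tau Q)-(P-Q+s)=(1-\tau)Q-s>0.$$
Consequently
$$P+Q\le\langle g,f\rangle+(1+\tau)Q\le\langle g,f\rangle+\Lambda D+\Lambda s.$$
Proposition 1 and (10) now give (22).

It remains to evaluate $\Phi$ for $\varepsilon>0$. For an admissible triple write $G=\sqrt{X^2+N^2}$ and $Y=X+\Lambda N\tan\psi$.

*Part (ii).* Put $x=(\eta/\varepsilon)\sin\psi$. Then $\sin\psi\le x\le1$ and $N\le\varepsilon(1-x)$, so
$$N\tan\psi\le\frac{\varepsilon^2}{\eta}\,x\sqrt{\frac{1-x}{1+x}}\le\kappa\frac{\varepsilon^2}{\eta}.\tag{25}$$
The maximum over $x$ occurs where $x^2+x=1$. Since $X\le G\le L$, we get $\Phi\le L+\rho\Lambda\kappa\varepsilon^2/\eta$, which is (14).

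*Part (iii).* As $K\ge1$, for the upper bound we may assume $\Phi>L$. Then $\tau>0$, and $N\tan\psi$ stays away from zero along a maximizing sequence. By the first inequality in (25), $\psi$ stays away from $\pi/2$. So the supremum is attained at a triple with $N>0$ and $\psi>0$.

The rotation
$$(X,N,\psi)\mapsto(X\cos\theta+N\sin\theta,\ N\cos\theta-X\sin\theta,\ \psi+\theta)$$
preserves $G$ and $X\cos\psi-N\sin\psi$. It therefore preserves admissibility for small $|\theta|$. At the maximizer, the derivative of $Y$ along this rotation must vanish, which gives $N-\Lambda X\tan\psi+\Lambda N(1+\tan^2\psi)=0$. Since $b=\Lambda/(1+\Lambda)$, this reads
$$N(1+b\tan^2\psi)=bX\tan\psi.\tag{26}$$
With $t=\tan^2\psi$ we can thus write $(X,N)=c\,(1+bt,\ b\sqrt t)$ for some $c>0$. Then
$$G^2=c^2R(t),\qquad Y=c(1+\Lambda t),\qquad X\cos\psi-N\sin\psi=\frac{c}{\sqrt{1+t}}.$$

The disk (11) lies in the disk of radius $L/2$ centered at $(L/2)(\cos\psi,-\sin\psi)$. Therefore $G^2\le L(X\cos\psi-N\sin\psi)$, that is,
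$$c\le\frac{L}{R(t)\sqrt{1+t}}.\tag{27}$$
This proves $\Phi\le LK(\tau)$. When $\eta=\varepsilon$ the two disks coincide. Equality in (27) then gives an admissible triple for every $t\ge0$, so $\Phi=LK(\tau)$.

We have $K(\tau)=1$ exactly when the polynomial
$$H(t)=(1+t)R(t)^2-\frac{R(t)+\tau(1+\Lambda t)^2}{1+\tau}$$
is nonnegative on $[0,\infty)$. Its constant term is zero, and its coefficients of degrees 4 and 5 are positive. With $r=2b+b^2$, the coefficients of degrees 1, 2, 3 are
$$h_1=\frac{(3+\tau)(3-3\tau-2\tau^2)}{4(1-\tau)},$$
$$h_2=r^2+2r+2b^2-\frac{b^2+\tau\Lambda^2}{1+\tau},\qquad h_3=r^2+2b^2+2rb^2.$$
For $\tau>(\sqrt{33}-3)/4$ we have $h_1<0$, and hence $K(\tau)>1$.

*Part (i).* At $\tau=0.686$ the coefficients are $h_1=0.00237\ldots$, $h_2=-0.1936\ldots$, and $h_3=10.57\ldots$. Thus, for $t\ge0$,
$$H(t)\ge t(0.002-0.2t+10t^2)\ge0,$$
and $\Phi=L$ at this value of $\tau$.

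Suppose that some admissible triple had $F(G,Y)>L$ at a smaller $\tau$. Then $Y>L\ge G$. Admissibility does not depend on $\tau$, and both $Y$ and $\rho$ increase with $\tau$. So $F^2=G^2+\rho^2(Y^2-G^2)$ would still exceed $L^2$ at $\tau=0.686$, a contradiction.

Finally, $\tau/(1+\tau)=k\mu/(1+\mu)$, so $k\le0.4068(1/\mu+1)$ implies $\tau<0.686$. □

For the lower bounds we turn admissible triples into instances of $(P_1)$. Gram matrices with off-diagonal entries $-\mu$ were used in [9] to show that (4) is sharp. We attach two blocks of a similar kind to a planar configuration.

**Lemma 9.** *Let $(X,N,\psi)$ be admissible with $N,\psi>0$. Let $\beta\ge(1-\tau)\cot\psi$, and put*
$$\gamma=a(\tau^2+\beta^2),\qquad Q=N/\beta,\qquad P=X+\tau Q.$$
*Suppose that vectors $f_1,\dots,f_p$ and a probability vector $\nu$ satisfy*
$$\|f_j\|_2^2=1-\gamma,\qquad|\gamma+\langle f_i,f_j\rangle|\le\mu\ \ (i\ne j),\qquad\sum_j\nu_jf_j=0.\tag{28}$$
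*Then $\alpha E^2\ge P^2+kQ^2\|\nu\|_2^2$.*

*Proof.* Choose $d_1,\dots,d_k$ with Gram matrix $(1+\mu)(I-J/k)$. They sum to zero, have squared norm $1-a$, and have mutual inner products $-a-\mu$. Define the columns
$$A_i=(\sqrt a,\ 0,\ d_i,\ 0)\quad(i\le k),\qquad A_{k+j}=(\tau\sqrt a,\ -\beta\sqrt a,\ 0,\ f_j)\quad(j\le p).$$
These are unit vectors. Their inner products are $-\mu$ within the first group and $\mu$ between the groups. By (28), the coherence is at most $\mu$.

Set
$$w=\frac{P}{k\sqrt a}(\mathbf 1,0),\quad\widehat w=\frac{Q}{\sqrt a}(0,\nu),\quad e=(\cos\psi,-\sin\psi,0,0),\quad y=A\widehat w+\eta e.$$
Then $Aw-A\widehat w=(X,N,0,0)$, so $\|y-Aw\|_2\le\varepsilon$ by (11). Moreover,
$$0<\langle A_i,e\rangle=\sqrt a\cos\psi\le\lambda:=\sqrt a(\tau\cos\psi+\beta\sin\psi)=\langle A_{k+j},e\rangle.$$
Every feasible $x$ therefore satisfies
$$\lambda\|x\|_1\ge\langle Ax,e\rangle\ge\langle y,e\rangle-\eta=\lambda\|\widehat w\|_1.$$
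So $\widehat w$ solves $(P_1)$, and $\alpha\|\widehat w-w\|_2^2=P^2+kQ^2\|\nu\|_2^2$. □

*Proof of Theorem 3.* The upper bound in (16) is (13). For the first lower bound, take $k$ columns with Gram matrix $(1+\mu)I-\mu J$. Let $w$ be a multiple of $\mathbf 1$ with $\|Aw\|_2=L$, and let $z=-(\varepsilon/L)Aw$. Then $\|y\|_2=\eta$, so $\widehat w=0$ and
$$E\ge\|w\|_2=L/\sqrt\alpha.\tag{29}$$
Together with Theorem 2(i), this proves (17).

For the second lower bound we may assume $k\ge3$ and $\Phi>L$, so that $\tau>2/3$. Take a maximizing triple, and put $\beta_0=(1-\tau)\cot\psi$ and $Q_0=N/\beta_0$. Then $\Phi=F(G,X+(1+\tau)Q_0)\ge X$, and (26) gives
$$Q_0\beta_0^2=N\beta_0\le b(1-\tau)X\le\tfrac5{18}\Phi.\tag{30}$$
For $\beta\ge\beta_0$, in the notation of Lemma 9, define
$$\omega=\tau+\tau^2+\beta^2,\qquad q=\frac{k(1+\tau)}{\omega}=\frac{1+\mu}{\mu+\gamma}.$$
Substituting $X=P-\tau Q$ and $N=\beta Q$ yields
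$$F(G,X+(1+\tau)Q)^2=P^2+\frac{kQ^2}{q}.\tag{31}$$

If $q\ge1$, then $\gamma\le1$. For an integer $p\ge\max\{q,2\}$, let $f_1,\dots,f_p$ be the vertices of a centered regular simplex with squared norm $1-\gamma$, and let $\nu=\mathbf 1/p$. For $i\ne j$,
$$\gamma+\langle f_i,f_j\rangle=\frac{p\gamma-1}{p-1}=-\mu+\frac{(p-q)\,\omega}{(p-1)\,\tau}\,\mu.$$
Thus (28) holds provided
$$(p-q)\omega\le2(p-1)\tau.\tag{32}$$
If $p=q=1$, then $\gamma=1$ and (28) holds with $f_1=0$. Let $\omega_0,q_0$ be the values of $\omega,q$ at $\beta_0$. We distinguish three cases, using $1+\tau+\tau^2<\frac32(1+\tau)$ in the first two.

*Case 1: $\beta_0\le1$.* Here $q_0>2k/3\ge2$. Take $\beta=\beta_0$ and $p=\lceil q_0\rceil\ge3$. Since $\omega_0/\tau\le1+\tau+1/\tau<4$, condition (32) holds. Lemma 9 and (31) give
$$\alpha E^2\ge\frac{q_0}{p}\Phi^2\ge\Big(1-\frac3{2k}\Big)\Phi^2\ge\Big(1-\frac2k\Big)^2\Phi^2.$$

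*Case 2: $\beta_0>1$ and $q_0\ge1$.* Take $p=\lfloor q_0\rfloor\ge q_0/2$, and choose $\beta\ge\beta_0$ so that $q=p$. Then (28) holds, and
$$\beta^2-\beta_0^2=\omega_0\frac{q_0-p}{p}\le\frac{2\omega_0^2}{k(1+\tau)}\le\frac{9\beta_0^4}{k}.$$
By (30),
$$Q_0-Q=Q_0\Big(1-\frac{\beta_0}\beta\Big)\le Q_0\frac{\beta^2-\beta_0^2}{2\beta_0^2}\le\frac{5\Phi}{4k}.$$
Lemma 9, (31), and (10) give $\sqrt\alpha E\ge\Phi-\sqrt2(Q_0-Q)\ge(1-2/k)\Phi$.

*Case 3: $q_0<1$.* Here $\beta_0^2>(k-\tau)(1+\tau)\ge k$. By (10) and (30), $\Phi\le L+\sqrt2Q_0\le L+\Phi/k$, so (29) suffices. This completes the proof of (16).

We turn to (18). The upper limit follows from (14). For the lower limit, take
$$\sin\psi=\frac{\sqrt5-1}2,\quad X=\varepsilon\cos\psi,\quad N=\varepsilon(1-\sin\psi),\quad\beta=(1-\tau)\cot\psi.$$
The triple is admissible for $\eta=\varepsilon$, and we have $Q=\kappa\varepsilon/(1-\tau)$ and $P\ge\tau Q$. For $\tau$ near 1 we have $\beta^2<\tau(1-\tau)$, so $\gamma<\mu$. Also $\gamma\to1/(2k-1)<1$. Thus $1+\mu-k(\mu+\gamma)$ is positive and tends to zero.

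Choose $f_1,\dots,f_k$ with the positive definite Gram matrix $(1+\mu)I-(\mu+\gamma)J$, and put
$$\theta=\frac{\|f_1+\dots+f_k\|_2}{\sqrt{1-\gamma}},\qquad f_{k+1}=-\frac{f_1+\dots+f_k}{\theta},\qquad\nu=\frac{(1,\dots,1,\theta)}{k+\theta}.$$
Then $\theta\to0$ and $k\|\nu\|_2^2\to1$. For $j\le k$, the number $\gamma+\langle f_j,f_{k+1}\rangle=\gamma-(1-\gamma)\theta/k$ eventually lies in $[0,\mu]$. So (28) holds, and Lemma 9 gives
$$\liminf\Delta^2E^2\ge\lim\alpha\kappa^2\varepsilon^2(\tau^2+k\|\nu\|_2^2)=\frac{2k}{2k-1}\kappa^2\varepsilon^2.\qquad\square$$

*Proof of Theorem 4.* (i) Here $\eta=\varepsilon/\sqrt{1-\tau}$, and by (13) it suffices to show $\Phi\le2\eta$. For $\tau\le0.686$ this follows from $\Phi=L$. For $\tau>0.686$, Theorem 2(ii) gives
$$\frac\Phi\eta\le1+\sqrt{1-\tau}+\kappa\sqrt{\tau(1+\tau)}\le1+\sqrt{0.314}+\kappa\sqrt2<2.$$

(ii) Let $\eta=t\varepsilon/\sqrt{1-\tau}$ with $t>0$ fixed, so that $\eta>\varepsilon$ for $\tau$ near 1. Every admissible triple satisfies $X\le G\le L$ and
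$$N\tan\psi\le\frac{(\varepsilon-\eta\sin\psi)\sin\psi}{\cos\psi}\le\frac{\varepsilon^2}{4\sqrt{\eta^2-\varepsilon^2}}.$$
Hence
$$\limsup_{\tau\to1}\frac{(1-\tau)\Phi^2}{\varepsilon^2}\le\frac12\Big(t^2+\Big(t+\frac1{2t}\Big)^2\Big).$$
The right side equals $c_*^2$ at $t=8^{-1/4}$, and (13) gives the upper bound.

Conversely, for any $\eta\ge\varepsilon$ take $\sin\psi=\varepsilon/(2\eta)$, $X=\eta\cos\psi$, and $N=\varepsilon/2$. This triple is admissible, and the arithmetic–geometric mean inequality gives
$$(1+\tau)\Phi^2\ge X^2+\tau\Big(X+\frac{\Lambda\varepsilon^2}{4X}\Big)^2\ge\frac{\Lambda\varepsilon^2}{2}\Big(\tau+\sqrt{\tau(1+\tau)}\Big).$$
Thus $(1-\tau)\Phi^2\ge(c_*^2-o(1))\varepsilon^2$ uniformly in $\eta$, and (16) gives the lower bound.

(iii) Let $\xi=(\mathbf 1_k,-\mathbf 1_k)$ and
$$\Sigma=(1+\mu)I_{2k}-\mu\xi\xi^T.\tag{33}$$
This matrix has eigenvalue $\Delta$ on $\xi$ and $1+\mu$ on $\xi^\perp$. Take $A=\Sigma^{1/2}$, $w=t(\mathbf 1_k,0)$, and $w'=t(0,\mathbf 1_k)$, with $t$ chosen so that $\|A(w-w')\|_2=2\varepsilon$. The observation $y=A(w+w')/2$ is consistent with both signals, and they are at distance $2\varepsilon/\sqrt\Delta$ from each other. □

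*Proof of Theorem 5.* Choose an integer $M>\max\{2k,1/\mu\}$. With $\Sigma$ from (33), let $A$ be a square matrix with
$$A^TA=\begin{pmatrix}\Sigma&M^{-1}J\\M^{-1}J^T&I_M\end{pmatrix},$$
where $J$ has size $2k\times M$. The Schur complement $\Sigma-M^{-1}\mathbf 1\mathbf 1^T$ is positive definite, since $\mathbf 1\perp\xi$ and $2k<M$. So $A$ exists and is invertible. It has unit columns and coherence at most $\mu$.

Put $t=2\varepsilon/\Delta$, $w=t(\mathbf 1_k,0,0)$, and $\widehat w=t(0,\mathbf 1_k,0)$. Define $z$ by $A^Tz=\varepsilon(-\xi,\mathbf 1_M)$. Then $A^T(y-A\widehat w)=\varepsilon(\xi,\mathbf 1_M)$, so $\widehat w$ is feasible.

If $x$ is feasible, each of the last $M$ entries of $A^TA(x-w)$ is nonnegative. These entries add up to $\sum_i(x_i-w_i)$, so $\|x\|_1\ge kt=\|\widehat w\|_1$. Thus $\widehat w$ solves $(P_2)$, and its error is $t\sqrt{2k}$. □

*Proof of Theorem 7.* Inequality (20) was established in the proof of Theorem 2. Now let $1/\mu$ be odd. Then $n=1+1/\mu$ is even, and $n>2k$ by (4). Let the columns of $A$ be the $n$ vertices of a centered regular simplex. Their mutual inner products are $-\mu$, and $\ker A=\mathbb R\mathbf 1$.

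Take $\varepsilon=\eta=0$, so that $\Phi=0$, and let $w=(\mathbf 1_{n/2},0)$. Since
$$\|w+t\mathbf 1\|_1=\frac n2(|1+t|+|t|),$$
the vector $\widehat w=w-\mathbf 1$ is a solution, with error $\sqrt n$. Here $\|w_{-\max(k)}\|_1=n/2-k$, $\Delta=\mu(n-2k)$, and $\sqrt{\mu(1+\mu)}=\mu\sqrt n$. So (20) holds with equality. □

## References

[1] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when p is much larger than n," *The Annals of Statistics*, vol. 35, no. 6, pp. 2313–2351, 2007.

[2] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Transactions on Information Theory*, vol. 47, no. 7, pp. 2845–2862, 2001.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ₁ minimization," *Proceedings of the National Academy of Sciences*, vol. 100, no. 5, pp. 2197–2202, 2003.

[4] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Transactions on Information Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

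[5] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Transactions on Information Theory*, vol. 50, no. 6, pp. 1341–1344, 2004.

[6] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Transactions on Information Theory*, vol. 52, no. 1, pp. 6–18, 2006.

[7] T. T. Cai, G. Xu, and J. Zhang, "On recovery of sparse signals via ℓ₁ minimization," *IEEE Transactions on Information Theory*, vol. 55, no. 7, pp. 3388–3397, 2009.

[8] P. Tseng, "Further results on stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Transactions on Information Theory*, vol. 55, no. 2, pp. 888–899, 2009.

[9] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Transactions on Information Theory*, vol. 56, no. 7, pp. 3516–3522, 2010.

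[10] S. Wang and L. Su, "Recovery of high-dimensional sparse signals via ℓ₁-minimization," *Journal of Applied Mathematics*, vol. 2013, Article ID 636094, 6 pages, 2013.

[11] P. Li and W. Chen, "Signal recovery under mutual incoherence property and oracle inequalities," arXiv:1806.10799, 2018.

[12] C. Studer and R. G. Baraniuk, "Stable restoration and separation of approximately sparse signals," *Applied and Computational Harmonic Analysis*, vol. 37, no. 1, pp. 12–35, 2014.

[13] W. Wang, F. Zhang, Z. Wang, and J. Wang, "Coherence-based performance guarantee of regularized ℓ₁-norm minimization and beyond," arXiv:1812.03739, 2018.

[14] J.-J. Fuchs, "Recovery of exact sparse representations in the presence of bounded noise," *IEEE Transactions on Information Theory*, vol. 51, no. 10, pp. 3601–3608, 2005.

[15] J. A. Tropp, "Just relax: convex programming methods for identifying sparse signals in noise," *IEEE Transactions on Information Theory*, vol. 52, no. 3, pp. 1030–1051, 2006.

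[16] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Transactions on Information Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[17] E. J. Candès, J. K. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, vol. 59, no. 8, pp. 1207–1223, 2006.
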